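\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Fac}{\mathsf{Fac}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\Sp}{\mathsf{Sp}}
\newcommand{\True}[1]{\llbracket #1\rrbracket}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\SN}{\textup{\textbf{(SN)}}}
\newcommand{\PN}{\textup{\textbf{(PN)}}}
\newcommand{\PNp}{\textup{\textbf{(PN$^+$)}}}
\DeclareMathOperator{\supp}{supp}

\title{Perfect Secrecy on Simplicial Models}
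\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Wang's simplicial secrecy models, a secret is protected only against certainty: no other agent knows that it holds. We ask what becomes of the logic when the protection is perfect in Shannon's sense, so that the probability of a secret on the star of each neighbouring vertex equals its prior probability. We keep the language and the truth conditions, and fix any finite set of at least two agents.

The answer depends on where the probabilities come from. If they are obtained by counting the facets of a finite complex, satisfiability is many-one equivalent to Hilbert's tenth problem over $\Q$. By the recent solution of that problem, for which we rely on a preprint of Bhargava and Burungale, the logic is undecidable and has no recursive axiomatization. If the facets may carry arbitrary positive real probabilities, satisfiability is NEXPTIME-complete. Both lower bounds hold for formulas of modal depth two that mention two agents and no knowledge operator. At depth one the two problems coincide and are NP-complete.

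We also determine which constraints a formula can impose on the probabilities of propositional variables. Within the open unit cube, they are exactly the semialgebraic sets defined over $\Q$ in the case of real priors, and exactly the sets Diophantine over $\Q$ in the case of counting.
\end{abstract}

\section{Introduction}

\subsection{Motivation: secrecy beyond uncertainty}

Wang~\cite{wang} adds a primitive secrecy operator $S_a$ to simplicial epistemic logic. Each local state of agent $a$ designates some events as secret. A frame condition \SN{} requires that every other agent, in every compatible local state, consider it possible that the event fails. For two or more agents the resulting logic has a short complete axiomatization, called $\mathsf{SSL}$.

One exceptional facet per observer state is enough for \SN. An observer whose local state raises the probability of a secret from $1/2$ to $0.999$ therefore does not violate it. Shannon's standard~\cite{shannon} is that the observation should leave the probability unchanged. What is the logic of the simplicial secrecy models that meet this standard? In particular, can it be obtained by adding axioms to $\mathsf{SSL}$?

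\subsection{Why counting facets}

A finite complex comes with a measure, the proportion of its facets that lie in an event. For this measure perfect secrecy is a property of the model alone: a secret must occupy the same fraction of each neighbouring star as of the whole complex.

Wang's completeness proof gives a second reason to count. Its last step splits each global state into additive shares, one for each agent. We show that a finite version of this step converts rational probabilities into numbers of facets, while preserving truth and all posteriors. Counting thus captures exactly what can be specified with finite rational priors. We treat real priors alongside it.

\subsection{Main idea of the paper}

Perfect secrecy lets a local formula control the whole complex. Suppose that one secret is contained in another, and that the two agree on the star of a neighbouring vertex. Then they have the same prior probability, so they are equal. This allows us to impose any formula at all facets.

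Two agents can then simulate any number of observers. Agent $a$ holds some data. Agent $b$ secretly selects an observer and sees what that observer would see. Since the selection is perfectly hidden from $a$, all the observers face the same distribution of the data. The secrets of $a$ now express independence conditions on this distribution, and these can encode both arithmetic and exponentially large colouring problems.

For the upper bound with real priors, we use the fact that all constraints become linear once the probabilities of the secrets are known. A formula mentions only linearly many secrets.

\subsection{Main results and contributions}

Fix a finite set $A$ of agents with $|A|\ge2$. We call a model with a prior \emph{perfect} if it meets Shannon's standard, and a finite model \emph{uniformly perfect} if it does so under counting (Definition~\ref{def:perfect}).
\begin{enumerate}
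\item Satisfiability in uniformly perfect models is many-one equivalent to the solvability of polynomial equations over $\Q$. Hence their logic has no recursive axiomatization (Theorem~\ref{thm:uniform}). It is also undecidable whether a given finite model is logically equivalent to a uniformly perfect one (Corollary~\ref{cor:model}).
\item Satisfiability in perfect models is NEXPTIME-complete, and finite models suffice (Theorem~\ref{thm:real}).
\item Both lower bounds for satisfiability hold at modal depth two, with two secrecy operators and no knowledge operator. At depth one the two problems coincide and are NP-complete (Theorem~\ref{thm:one}).
\item The sets of probability vectors in $(0,1)^d$ that formulas define are exactly the Diophantine sets: over $\R$ for perfect models, and over $\Q$ for uniformly perfect models (Theorem~\ref{thm:spectra}).
\end{enumerate}
The undecidability and non-axiomatizability statements in (1) use the preprint~\cite{bb}, quoted as Theorem~\ref{thm:bb}. The equivalence in (1) and items (2)--(4) do not depend on it.

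Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:sem} defines the models. Section~\ref{sec:upper} constructs finite models and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds and the main theorems. Section~\ref{sec:end} lists some open questions.

\section{Related Work}\label{sec:related}

\subsection{Possibilistic and probabilistic secrecy}

Simplicial semantics for knowledge is due to Goubault, Ledent and Rajsbaum~\cite{glr}. Xiong and \AA gotnes~\cite{xa} study a secrecy operator defined from knowledge, and Wang~\cite{wang} makes secrecy primitive by means of neighborhoods at vertices. Neither account uses probability. Halpern and O'Neill~\cite{ho} develop possibilistic and probabilistic secrecy side by side, and our strengthening of \SN{} follows their passage from one to the other.

In a sufficiently weak language this passage leaves the logic unchanged. The axioms of Geiger, Paz and Pearl for probabilistic independence~\cite{gpp} are essentially those of More and Naumov for nondeducibility between sets of secrets~\cite{mn}.

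\subsection{Decision problems for probability and independence}

The logic of knowledge and linear probability inequalities is decidable~\cite{fh}, although temporal extensions have undecidable model checking problems~\cite{mp}. Ibeling, Icard, Mierzewski and Moss\'e~\cite{iimm} show that equality and independence of events already give an $\exists\R$-complete propositional logic, and that independence can force irrational probabilities. Polynomial languages with summation are complete for the succinct version of $\exists\R$~\cite{zbl}. Implication between conditional independence statements is undecidable for unbounded ranges~\cite{li,ky}, and coNEXPTIME-hard for binary variables~\cite{makowski}.

\subsection{Position of the present work}

The languages in those decision problems speak about probability or independence explicitly. Wang's language has no such statements, and a secret is a single event rather than a tuple of random variables. Our main tool is a simulation theorem showing that two secrecy operators nevertheless express independence conditions. To our knowledge, the logic of perfect simplicial secrecy models has not been studied before.

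Several ingredients are borrowed. Our share construction is a finite, weighted form of Wang's; Bjorndahl and Sink~\cite{bs} give a related finite construction for Kripke models. Encoding arithmetic by disjoint and independent events follows~\cite{iimm}, and equality of distributions is expressed through independence in~\cite{hannula}. The contrast between real and rational realizability parallels Sturmfels's theorem on matroids~\cite{sturmfels}. The use of geometric weights to force discrete choices with few nonlinear constraints goes back to Matsui~\cite{matsui}.

\section{Syntax and Semantics}\label{sec:sem}

\subsection{Simplicial secrecy models}

We recall the framework of~\cite{wang}. Formulas are built from propositional variables by $\neg$, $\land$, $K_a$ and $S_a$, for $a\in A$. The \emph{modal depth} counts the nesting of both kinds of operator.

We consider simplicial complexes whose vertices are coloured by $A$, in which every vertex lies in a facet and every facet $X$ has exactly one vertex $v_a(X)$ of each colour $a$. Write $V_a$ for the set of vertices of colour $a$, and $\St(v)$ for the set of facets containing $v$. An \emph{event} is a set of facets.

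\begin{definition}[Simplicial secrecy model]
A \emph{simplicial secrecy model} $M$ consists of such a complex, with non-empty facet set $\Fac(M)$, a valuation on the facets, and a family $N_a(v)$ of \emph{designated} events for each $a\in A$ and $v\in V_a$, subject to the following condition.
\begin{itemize}[leftmargin=4em]
\item[\SN] If $U\in N_a(v)$, $X\in\St(v)$ and $b\ne a$, then $\St(v_b(X))\not\subseteq U$.
\end{itemize}
The truth set $\True\varphi$ is defined by the Boolean clauses together with
\begin{align*}
X\in\True{K_a\varphi}&\iff \St(v_a(X))\subseteq\True\varphi,\\
X\in\True{S_a\varphi}&\iff \St(v_a(X))\subseteq\True\varphi\ \text{ and }\ \True\varphi\in N_a(v_a(X)).
\end{align*}
\end{definition}

An \emph{auxiliary model} is defined in the same way, except that each facet has a further vertex of its own, in a colour that is not an agent. To specify one, we give an arbitrary non-empty set of facets, maps $v_a$ on this set, a valuation and neighborhoods. Distinct facets may then have the same vertices $v_a$ for all $a\in A$. The word \emph{model} on its own always means a simplicial secrecy model.

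\subsection{Perfect models}

A \emph{prior} is a function $\mu:\Fac(M)\to(0,1]$ with sum $1$. We extend it additively to events and write $\mu(\varphi)$ for $\mu(\True\varphi)$.

\begin{definition}[Perfect model]\label{def:perfect}
A \emph{perfect model} is a model $M$ with a prior $\mu$ satisfying the following condition.
\begin{itemize}[leftmargin=4em]
\item[\PN] If $U\in N_a(v)$, $X\in\St(v)$ and $b\ne a$, then $\mu\bigl(U\mid\St(v_b(X))\bigr)=\mu(U)$.
\end{itemize}
A model is \emph{uniformly perfect} if it is finite and the uniform prior satisfies \PN.
\end{definition}

Condition \PN{} concerns exactly the observer states that \SN{} concerns. One may prefer to require independence at all observer states:
\begin{itemize}[leftmargin=4em]
\item[\PNp] If $U\in N_a(v)$, $b\ne a$ and $w\in V_b$, then $\mu(U\mid\St(w))=\mu(U)$.
\end{itemize}
All our results hold for this reading too; see Remark~\ref{rem:plus}.

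\begin{remark}\label{rem:sn}
In the presence of \PN, condition \SN{} holds if and only if every designated event is a proper subset of $\Fac(M)$. Indeed, both say that $\mu(U)<1$ for every designated $U$. We verify \SN{} in this way when constructing models.
\end{remark}

\subsection{A running example}

\begin{example}[The $3\times3$ model]\label{ex:grid}
The running example of~\cite{wang} has $A=\{a,b\}$ and nine facets $x_i,y_i,z_i$, for $i=1,2,3$. The stars of $a$ are the three rows $x,y,z$, and the stars of $b$ are the three columns $\{x_i,y_i,z_i\}$. The only designated event is $U=\{x_1,x_2,x_3,y_1\}$, at the vertex of row $x$.

This event fills $2/3$ of the first column and $1/3$ of the others, so the model is not uniformly perfect. It becomes perfect if $z_1$ has probability $4/12$ and every other facet has probability $1/12$.

Now designate $U'=\{x_1,x_2,x_3\}$ at the same vertex as well. Condition \SN{} still holds, but no prior satisfies \PN. The two events agree on the second column, so \PN{} would give $\mu(U)=\mu(U')$, and hence $\mu(y_1)=0$.
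\end{example}

\subsection{Immediate semantic consequences}

Fix distinct agents $a$ and $b$. The last argument can be carried out in the language.

\begin{lemma}[Globalization]\label{lem:global}
If $K_b\varphi\land S_a(\psi\land\varphi)\land S_a(\psi\lor\neg\varphi)$ holds at some facet of a perfect model, then $\varphi$ holds at every facet.
\end{lemma}

\begin{proof}
Let $X$ be such a facet. We have $\True{\psi\land\varphi}\subseteq\True{\psi\lor\neg\varphi}$, and the difference is $\True{\neg\varphi}$. This difference misses $\St(v_b(X))$. By \PN{} the two events have the same probability, so $\mu(\neg\varphi)=0$. Since every facet has positive probability, $\True{\neg\varphi}$ is empty.
\end{proof}

In particular, perfect models validate
\[
K_br\land S_a(p\land r)\land S_a(p\lor\neg r)\to K_aK_br.
\]
This is not a theorem of $\mathsf{SSL}$. It fails at $x_2$ in the second model of Example~\ref{ex:grid}, if $\True p=U$ and $r$ is false only at $y_1$.

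For $c\in A$, call an event \emph{$c$-local} if it is a union of stars of vertices of colour $c$. These events form a Boolean algebra. Put
\[
B_c\psi:=S_c\psi\lor S_c\neg\psi.
\]

\begin{lemma}[Secret bits]\label{lem:bit}
If $B_a\psi$ holds at every facet of a perfect model, then $\True\psi$ is $a$-local, $0<\mu(\psi)<1$, and $\True\psi$ is independent of every $b$-local event.
\end{lemma}

\begin{proof}
At each facet $X$, either $\True\psi$ or its complement contains $\St(v_a(X))$ and is designated at $v_a(X)$. So $\True\psi$ is $a$-local. The designated event is non-empty, and it is proper by \SN. In either case \PN{} gives $\mu(\psi\mid\St(v_b(X)))=\mu(\psi)$. Summing over stars of $b$ gives the last claim.
\end{proof}

\section{Finite Models and Upper Bounds}\label{sec:upper}

\subsection{Weighted share representation}

\begin{definition}[Finite share model]
Let $M^*$ be a finite auxiliary model, $G$ a finite abelian group, and $g:G\to\Fac(M^*)$ a surjection. For $\sigma\in G^A$ put
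\[
\rho(\sigma)=g\Bigl(\sum_{a\in A}\sigma(a)\Bigr).
\]
The structure $\mathsf{Sh}_g(M^*)$ has one facet
$\{(a,v_a(\rho(\sigma)),\sigma(a))\mid a\in A\}$
for each $\sigma\in G^A$. This facet determines $\sigma$, and we identify the two. It receives the valuation of $\rho(\sigma)$. A vertex $(a,v,h)$ has colour $a$ and designates the events $\rho^{-1}(U)$ with $U\in N_a(v)$.
\end{definition}

\begin{lemma}[Weighted share representation]\label{lem:share}
\leavevmode
\begin{enumerate}
\item $\mathsf{Sh}_g(M^*)$ is a model, and $\sigma$ satisfies the same formulas as $\rho(\sigma)$.
\item If a prior $\mu$ on $M^*$ satisfies \PN{} or \PNp, then $\mathsf{Sh}_g(M^*)$ has a prior $\mu'$ satisfying the same condition, with $\mu'(\rho^{-1}(U))=\mu(U)$ for all $U$.
\item If $\mu$ is rational-valued, then $G$ and $g$ can be chosen so that $\mu'$ is uniform.
\end{enumerate}
\end{lemma}

\begin{proof}
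Fix a vertex $(b,w,h)$. Its star consists of the $\sigma$ with $\sigma(b)=h$ and $\rho(\sigma)\in\St(w)$. For $X\in\St(w)$, the fibre $\rho^{-1}(X)$ has $|g^{-1}(X)|\,|G|^{|A|-1}$ elements. Since $|A|\ge2$, exactly a fraction $1/|G|$ of them have $\sigma(b)=h$.

Thus $\rho$ maps the star of $(b,w,h)$ onto $\St(w)$. This gives \SN{} and the knowledge case of an induction on formulas. The secrecy case follows because $U\mapsto\rho^{-1}(U)$ is injective. This proves (1).

For (2), spread $\mu(X)$ evenly over $\rho^{-1}(X)$. By the count above,
\[
\mu'\bigl(\rho^{-1}(U)\cap\St(b,w,h)\bigr)=\mu(U\cap\St(w))/|G|.
\]
So conditional probabilities on stars are preserved.

For (3), let $N$ be a common denominator of the values of $\mu$. Take $G=\mathbb Z/N\mathbb Z$ and choose $g$ with $|g^{-1}(X)|=N\mu(X)$. Then $\mu'(\sigma)=N^{-|A|}$ for every $\sigma$.
\end{proof}

For instance, the first model of Example~\ref{ex:grid} validates the same formulas as a uniformly perfect model with $144$ facets.

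\subsection{Certificates}

Fix a formula $\varphi$ and variables $p_1,\dots,p_d$, where $d\ge0$. Let $\Sigma$ be the smallest set closed under subformulas that contains $\varphi$, the $p_i$, and $K_b\neg S_a\psi$ for every subformula $S_a\psi$ of $\varphi$ and every $b\ne a$. Its size is $O(|\varphi|+d)$.

A \emph{type} is a subset of $\Sigma$ that respects the truth tables of $\neg$ and $\land$. For a set $T$ of types, let $T_\psi=\{t\in T\mid\psi\in t\}$. Let $[t]_a$ be the set of types in $T$ that agree with $t$ on all formulas of the forms $K_a\psi$ and $S_a\psi$.

\begin{definition}[Certificate]
A set $T$ of types with $T_\varphi\ne\emptyset$ is a \emph{certificate} if the following hold for all $t\in T$ and $a\in A$.
\begin{enumerate}[label=(C\arabic*),leftmargin=3.5em]
\item For $K_a\psi\in\Sigma$, we have $K_a\psi\in t$ if and only if $[t]_a\subseteq T_\psi$.
\item If $S_a\psi\in t$, then $[t]_a\subseteq T_\psi\ne T$.
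\item If $S_a\psi,S_a\psi'\in\Sigma$ and $T_\psi=T_{\psi'}$, then $T_{S_a\psi}=T_{S_a\psi'}$.
\end{enumerate}
A \emph{weighting} of $T$ is a function $\lambda:T\to(0,1]$ with sum $1$ such that
\begin{equation}\label{eq:weight}
\lambda(T_\psi\cap[t]_b)=\lambda(T_\psi)\,\lambda([t]_b)
\qquad\text{whenever } S_a\psi\in t\in T\text{ and }b\ne a.
\end{equation}
\end{definition}

\begin{lemma}[Certificate lemma]\label{lem:cert}
\leavevmode
\begin{enumerate}
\item If $\varphi$ holds somewhere in a perfect model $(M,\mu)$, then some certificate has a weighting with $\lambda(T_{p_i})=\mu(p_i)$ for all $i$. If $\mu$ is uniform, the weighting is rational.
\item If a certificate has a weighting $\lambda$, then $\varphi$ holds somewhere in a finite perfect model with $\mu(p_i)=\lambda(T_{p_i})$ for all $i$. If $\lambda$ is rational, $\mu$ can be taken uniform.
\end{enumerate}
\end{lemma}

\begin{proof}
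(1) Let $T$ be the set of types realized in $M$, and let $\lambda(t)$ be the probability of having type $t$. The truth of $K_a\psi$ and $S_a\psi$ depends only on the vertex of colour $a$, and each of these formulas implies $\psi$. This gives (C1) and the inclusion in (C2). The inequality in (C2) follows from \SN. If $T_\psi=T_{\psi'}$, then $\True\psi=\True{\psi'}$, which gives (C3).

Suppose that $S_a\psi\in t$ and $b\ne a$. Then $K_b\neg S_a\psi\notin t$. Hence the facets with type in $[t]_b$ form a union of stars of $b$, each of which contains a facet satisfying $S_a\psi$. By \PN, the event $\True\psi$ is independent of each such star. Summing gives~\eqref{eq:weight}.

(2) Take $T$ as the set of facets, and let a variable hold at $t$ when it belongs to $t$. Put
\[
v_a(t)=(a,[t]_a),\qquad N_a(v_a(t))=\{T_\psi\mid S_a\psi\in t\}.
\]
The neighborhood does not depend on the representative $t$. Equation~\eqref{eq:weight} is \PN{} for $\lambda$, and \SN{} follows from (C2) and Remark~\ref{rem:sn}. So we have an auxiliary model.

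By induction, $\True\psi=T_\psi$ for $\psi\in\Sigma$. The knowledge case is (C1). If $S_a\psi\in t$, then $S_a\psi$ holds at $t$ by (C2). Conversely, if $S_a\psi$ holds at $t$, then $T_\psi=T_{\psi'}$ for some $S_a\psi'\in t$, and (C3) gives $S_a\psi\in t$. Now apply Lemma~\ref{lem:share}.
\end{proof}

\subsection{Real priors}

A weighting solves a quadratic system in exponentially many unknowns. We eliminate all but linearly many of them and then use a theorem of Renegar~\cite{renegar}: real solvability of $s$ polynomial equations and inequalities in $k$ unknowns, of degree at most $D\ge2$ and with integer coefficients of at most $\tau$ bits, is decidable in time $\tau^{O(1)}(sD)^{O(k)}$.

\begin{proposition}\label{prop:upper}
Satisfiability in perfect models is in NEXPTIME.
\end{proposition}

\begin{proof}
Take $d=0$ and put $m=|\Sigma|$. Guess $T$ and check that it is a certificate. By Lemma~\ref{lem:cert}, it remains to verify that $T$ has a weighting.

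Introduce an unknown $x_\psi$ for each $\psi$ such that some $S_a\psi$ lies in $\Sigma$. There are at most $m$ of these. Consider the equations
\[
\lambda(T_\psi)=x_\psi\lambda(T),\qquad
\lambda(T_\psi\cap[t]_b)=x_\psi\lambda([t]_b),
\]
the second for the same indices as in~\eqref{eq:weight}. Write them as $H(x)\lambda=0$. The matrix $H(x)$ has $2^{O(m)}$ rows and at most $2^m$ columns, and its entries are affine in $x$. The equations are homogeneous in $\lambda$, so a positive solution can be scaled to have the form $\mathbf 1+y$ with $y\ge0$. Thus a weighting exists if and only if, for some real $x$, the system
\begin{equation}\label{eq:lp}
H(x)y=-H(x)\mathbf 1,\qquad y\ge0
\end{equation}
is feasible.

If it is feasible, it has a solution supported on a set $J$ of linearly independent columns. There is then a set $I$ of rows with $|I|=|J|$ and $\Delta(x):=\det H_{IJ}(x)\ne0$, where the empty determinant is $1$. Guess $I$ and $J$. Let $\Delta_j(x)$, for $j\in J$, be the numerators in Cramer's rule for this square subsystem. The vector with entries $\Delta_j/\Delta$ on $J$ and $0$ elsewhere solves~\eqref{eq:lp} exactly when
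\[
\Delta\ne0,\qquad \Delta_j\Delta\ge0\quad(j\in J),\qquad
\sum_{j\in J}H_{ij}\Delta_j+\Delta\,(H\mathbf 1)_i=0\quad\text{for all rows }i.
\]
These are $2^{O(m)}$ conditions on $x$ alone, whose degrees and coefficient lengths are $2^{O(m)}$. The determinants can be computed by interpolation on a grid in time $2^{O(m^2)}$. Renegar's algorithm decides the conditions in time $2^{O(m^2)}$.
\end{proof}

\subsection{Modal depth one}

\begin{theorem}[Depth one]\label{thm:one}
A formula of modal depth at most one is satisfiable in a perfect model if and only if it is satisfiable in a uniformly perfect model. This problem is NP-complete.
\end{theorem}

\begin{proof}
Consider truth assignments to the variables of the formula $\varphi$. A \emph{witness} consists of an assignment $z_0$, a set $\Gamma$ of subformulas of the forms $K_a\psi$ and $S_a\psi$, and distributions $P$ and $P_a$ ($a\in A$) on assignments, such that:
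\begin{enumerate}[label=(D\arabic*),leftmargin=3.5em]
\item $z_0\in\supp P_a\subseteq\supp P$ for all $a$, and $\varphi$ evaluates to true under $z_0$ when exactly the modal subformulas in $\Gamma$ are counted as true;
\item a subformula $K_a\psi$ belongs to $\Gamma$ if and only if $P_a(\psi)=1$;
\item if $S_a\psi\in\Gamma$, then $P_a(\psi)=1$ and $P_b(\psi)=P(\psi)<1$ for all $b\ne a$;
\item if $S_a\psi\in\Gamma$ and $S_a\psi'$ is a subformula outside $\Gamma$, then $\psi$ and $\psi'$ differ somewhere on $\supp P$.
\end{enumerate}
If $\varphi$ holds at $X$ in a perfect model, we obtain a witness by reading $z_0$ and $\Gamma$ off $X$. We let $P$ be the law of the valuation, and $P_a$ its law conditional on $\St(v_a(X))$.

The supports can be made small. Given a distribution and a subset $W$ of its support, keep the weights on $W$ and apply Carath\'eodory's theorem to the rest. This retains $W$ and at most $|\varphi|+1$ further points, and preserves the probabilities of all Boolean subformulas. Do this for each $P_a$, retaining $z_0$. Then do it for $P$, retaining the new supports of the $P_a$ and one point for each instance of (D4). All supports now have size $O(|\varphi|^2)$.

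Once $z_0$, $\Gamma$ and the supports are fixed, the remaining conditions are linear equations and strict inequalities with integer coefficients. So the existence of a witness is in NP, and if there is a witness there is a rational one.

From a rational witness we build an auxiliary model. Its facets are $(\circ,z_0)$, the pairs $(a,z)$ with $z\in\supp P_a$, and the pairs $(\infty,z)$ with $z\in\supp P$. The second coordinate is the valuation. Put
\[
\mu(\circ,z_0)=\delta^2,\qquad \mu(a,z_0)=\delta P_a(z_0)-\delta^2,\qquad \mu(a,z)=\delta P_a(z)\quad(z\ne z_0),
\]
and choose $\mu(\infty,z)$ so that the valuation has law $P$. By (D1), all weights are positive for small rational $\delta>0$.

Each agent $a$ has two vertices. The star of the first consists of $(\circ,z_0)$ and the facets $(a,z)$, and this vertex designates the events $\True\psi$ with $S_a\psi\in\Gamma$. The second lies in all remaining facets and designates nothing. The valuation has conditional law $P_a$ on the first star. By (D3), each designated event is proper and independent of the first star of every other agent, hence also of its complement. So \PNp{} and \SN{} hold. By (D2)--(D4), the modal subformulas true at $(\circ,z_0)$ are those in $\Gamma$, so $\varphi$ holds there. Lemma~\ref{lem:share} gives a uniformly perfect model.

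Finally, NP-hardness is inherited from propositional logic.
\end{proof}

\section{Lower Bounds and Expressive Power}\label{sec:lower}

\subsection{Independence systems}

Both lower bounds pass through the following problem.

\begin{definition}[Independence system]
An \emph{independence system} $\I$ consists of a finite set $Z$ of variables, a Boolean formula $\theta$ over $Z$, and constraints $E_\ell\perp Y_\ell$ for $1\le\ell\le L$, where $L\ge1$. Each $E_\ell$ is a Boolean formula over $Z$, and each $Y_\ell$ is a possibly empty tuple of such formulas. A \emph{solution} is a distribution $P$ on $\{0,1\}^Z$ with $P(\theta)=1$ such that
\[
0<P(E_\ell)<1,\qquad P(E_\ell\land Y_\ell=y)=P(E_\ell)\,P(Y_\ell=y)
\]
for every $\ell$ and every tuple $y$ of truth values.
\end{definition}

\begin{definition}[Formula of a system]
Fix distinct agents $a,b$. Let $Y_0$ list all of $Z$, and take new variables $o_a$, $o_b$, $q_0,\dots,q_L$ and $e_1,\dots,e_L$. Let $\Theta$ be the conjunction of:
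\begin{enumerate}[label=(T\arabic*),leftmargin=3.5em]
\item $\theta$, and $q_\ell\to(e_\ell\leftrightarrow E_\ell)$ for $1\le\ell\le L$;
\item $B_ao_a$, and $B_a(o_a\leftrightarrow p)$ for $p\in Z$;
\item $B_bo_b$, $B_bq_\ell$, and $B_b\bigl(o_b\leftrightarrow(q_\ell\land\eta)\bigr)$, for $0\le\ell\le L$ and each entry $\eta$ of $Y_\ell$;
\item $o_a\to\bigl(S_a(o_a\lor e_\ell)\land S_a(o_a\lor\neg e_\ell)\bigr)$ for $1\le\ell\le L$.
\end{enumerate}
Put
\[
\Phi_\I:=S_b(o_b\land\Theta)\land S_a(o_a\land\Theta)\land S_a(o_a\lor\neg\Theta).
\]
\end{definition}

The formula $\Phi_\I$ is computable in polynomial time, has modal depth two, and uses only the operators $S_a$ and $S_b$. The variable $q_\ell$ says that $b$ plays the observer who sees $Y_\ell$. The variables $o_a$ and $o_b$ act as one-time pads, which let a secrecy formula say that an agent knows a fact that need not be secret. Clause (T4) lets $a$ constrain what $b$ learns about $e_\ell$ without knowing $e_\ell$ herself.

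\begin{definition}[Structure of a system]
For a non-empty set $R\subseteq\{0,1\}^Z$, the facets of $M_\I(R)$ are the tuples
\[
(z,\ell,\alpha,\beta,\varepsilon)\in R\times\{0,\dots,L\}\times\{0,1\}\times\{0,1\}\times\{0,1\}^L
\]
such that $\varepsilon_\ell=E_\ell(z)$ if $\ell\ge1$. At this facet $Z$ is evaluated by $z$, the variable $q_h$ is true exactly when $h=\ell$, and $o_a,o_b,e_h$ have the values $\alpha,\beta,\varepsilon_h$. All other variables are false. The vertices of the two agents are
\[
v_a=(z,\alpha),\qquad v_b=(\ell,Y_\ell(z),\beta).
\]
For $c\in\{a,b\}$, every vertex of colour $c$ designates the events $\True\psi$ such that $S_c\psi$ occurs in $\Theta$; these $\psi$ are Boolean. Every other agent has a single vertex, which designates nothing.
\end{definition}

\begin{theorem}[Simulation theorem]\label{thm:sim}
\leavevmode
\begin{enumerate}
\item If $\Phi_\I$ holds somewhere in a perfect model, then the joint law of $Z$ in that model is a solution of $\I$.
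\item Let $P$ be a solution of $\I$ with support $R$. Then $M_\I(R)$ is an auxiliary model in which $\Phi_\I$ holds somewhere. It has a prior satisfying \PNp{} under which $Z$ has law $P$, and this prior is rational if $P$ is.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The first conjunct of $\Phi_\I$ implies $K_b\Theta$. By Lemma~\ref{lem:global}, $\Theta$ holds everywhere. Apply Lemma~\ref{lem:bit} to (T2) and (T3). Since local events form Boolean algebras, we obtain:
\begin{enumerate}[label=(\roman*)]
\item every Boolean combination of $Z\cup\{o_a\}$ is $a$-local, and every event $q_\ell\land(Y_\ell=y)$ is $b$-local;
\item $\mu(q_\ell)>0$, and $q_\ell$ is independent of every $a$-local event;
\item $0<\mu(o_a)<1$, and $o_a$ is independent of every $b$-local event.
\end{enumerate}
By (iii), every star of $b$ contains a facet satisfying $o_a$. At that facet, (T4) and \PN{} show that $o_a\lor e_\ell$ is independent of the star. Subtracting $o_a$ gives:
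\begin{enumerate}[label=(\roman*),start=4]
\item $\neg o_a\land e_\ell$ is independent of every $b$-local event.
\end{enumerate}

Let $P$ be the law of $Z$. For an assignment $z$, (i)--(iii) give
\[
\mu(q_0)\,\mu(Y_0=z\land\neg o_a)
=\mu(q_0\land Y_0=z\land\neg o_a)
=\mu(q_0)\,P(z)\,\mu(\neg o_a).
\]
Hence $o_a$ is independent of $Z$.

Now let $\ell\ge1$, and consider the event $D=q_\ell\land(Y_\ell=y)\land\neg o_a\land e_\ell$. By (i), (iv) and (ii),
\[
\mu(D)=\mu(q_\ell)\,P(Y_\ell=y)\,\mu(\neg o_a\land e_\ell).
\]
By (T1) we may replace $e_\ell$ by $E_\ell$ in $D$. Then (ii) and the independence of $o_a$ from $Z$ give
\[
\mu(D)=\mu(q_\ell)\,P(E_\ell\land Y_\ell=y)\,\mu(\neg o_a).
\]
Thus $P(E_\ell\land Y_\ell=y)=x_\ell\,P(Y_\ell=y)$, where $x_\ell=\mu(e_\ell\mid\neg o_a)$. Summing over $y$ shows that $x_\ell=P(E_\ell)$. The events $o_a\lor e_\ell$ and $o_a\lor\neg e_\ell$ are designated somewhere and therefore proper, so $0<x_\ell<1$. Finally, $P(\theta)=1$ by (T1).

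(2) Draw $z$ according to $P$, and draw $\ell,\alpha,\beta$ uniformly, all independently. For $h\ne\ell$, let $\varepsilon_h$ be a further independent bit with mean $P(E_h)$. This defines a prior on $M_\I(R)$, which is rational if $P$ is.

Conditional on $v_b$, the formulas $o_a$ and $o_a\leftrightarrow p$ have probability $1/2$. Conditional on $v_b$ and $\alpha$, the variable $e_h$ has probability $P(E_h)$. For $h\ne\ell$ this holds by construction, and for $h=\ell$ it is the constraint $E_h\perp Y_h$. So $o_a\lor e_h$ and $o_a\lor\neg e_h$ have the constant conditional probabilities $(1+P(E_h))/2$ and $1-P(E_h)/2$ on the stars of $b$.

Conditional on $v_a$, each $q_h$ has probability $1/(L+1)$, while $o_b$ and $o_b\leftrightarrow(q_h\land\eta)$ have probability $1/2$. All these numbers lie in $(0,1)$, and every designated event is one of those just listed or a complement of one. Independence is trivial for the remaining agents. Hence \PNp{} and \SN{} hold.

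The formulas under $B_a$ in (T2) are determined by $v_a$, and those under $B_b$ in (T3) are determined by $v_b$. So (T2) and (T3) hold everywhere, as do (T1) and (T4) by construction. Consequently
\[
\True{o_a\land\Theta}=\True{o_a\lor\neg\Theta}=\True{o_a},\qquad \True{o_b\land\Theta}=\True{o_b},
\]
and $\Phi_\I$ holds wherever $\alpha=\beta=1$.
\end{proof}

\subsection{Polynomial equations}

For Boolean formulas $E$ and $F$, let $E\approx F$ abbreviate the two constraints
\[
r\perp(E,F),\qquad \bigl((r\land E)\lor(\neg r\land F)\bigr)\perp r,
\]
with a new variable $r$ for each use. By the first constraint, the formula on the left of the second has probability $P(E)$ given $r$, and $P(F)$ given $\neg r$. So together they force $0<P(E)=P(F)<1$. Conversely, if this holds, both are satisfied by letting $r$ be an independent fair bit.

\begin{lemma}[Arithmetic]\label{lem:arith}
From $f\in\mathbb Z[x_1,\dots,x_d]$ one can compute a system $\I_f$, whose variables include $p_1,\dots,p_d$, with the following properties.
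\begin{enumerate}
\item For every solution $P$, the vector $(P(p_1),\dots,P(p_d))$ is a zero of $f$ in $(0,1)^d$.
\item Every zero of $f$ in $(0,1)^d$ arises in this way from a solution whose support consists of all assignments satisfying $\theta$. For a rational zero, this solution can be taken rational.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f=f^+-f^-$, where $f^+$ and $f^-$ are non-empty sums of monomials with coefficient $1$, repetitions allowed. Choose $h$ such that $2^h$ exceeds the number of summands in each. Starting from $1/2$, compute $2^{-h}$, then $2^{-h}$ times each monomial, and then the sums $2^{-h}f^+$ and $2^{-h}f^-$. On $(0,1)^d$ all intermediate values lie in $(0,1)$. Giving each its own unknown turns $f=0$ into a list of equations over $(0,1)$ of the four kinds below.

For each unknown $x_i$, take a variable $p_i$ and the constraint $p_i\perp()$. Translate the equations as follows, with new variables $u,u'$ each time:
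\[
\begin{array}{ll}
x_i=1/2: & p_i\approx\neg p_i;\\
x_i=x_j: & p_i\approx p_j;\\
x_k=x_ix_j: & u\approx p_i,\quad u'\approx p_j,\quad (u\land u')\approx p_k,\quad u\perp u';\\
x_k=x_i+x_j: & u\approx p_i,\quad u'\approx p_j,\quad (u\lor u')\approx p_k.
\end{array}
\]
Let $\theta$ be the conjunction of the formulas $\neg(u\land u')$ for the pairs used in additions. In any solution the numbers $P(p_i)$ satisfy the equations, which proves (1).

For (2), let the variables $p_i$, the pairs $(u,u')$ and the fair bits $r$ be mutually independent, with $P(p_i)=x_i$. In a multiplication, let $u$ and $u'$ be independent with means $x_i$ and $x_j$. In an addition, let $(u,u')$ take the values $10$, $01$, $00$ with the positive probabilities $x_i$, $x_j$, $1-x_k$.
\end{proof}

\subsection{Spectra and undecidability}

\begin{definition}[Spectrum]
Fix variables $p_1,\dots,p_d$. The \emph{spectrum} $\Sp_\R(\varphi)$ is the set of vectors $(\mu(p_1),\dots,\mu(p_d))$ in $(0,1)^d$ that come from perfect models in which $\varphi$ holds somewhere. The set $\Sp_\Q(\varphi)$ is defined in the same way from uniformly perfect models with their uniform priors.
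\end{definition}

For $F\in\{\Q,\R\}$, call a subset of $F^d$ \emph{Diophantine over $F$} if it has the form
\[
\{x\in F^d\mid \exists y\in F^e\ f(x,y)=0\}
\]
for a polynomial $f$ with integer coefficients. These sets are effectively closed under projection, union (take products) and intersection (take sums of squares). The condition $x>0$ is Diophantine, through the equation $x(y_1^2+\dots+y_4^2)=1$. By the Tarski--Seidenberg theorem, the sets Diophantine over $\R$ are the semialgebraic sets defined over $\Q$.

\begin{theorem}[Spectrum theorem]\label{thm:spectra}
Let $F\in\{\Q,\R\}$. A subset of $(F\cap(0,1))^d$ equals $\Sp_F(\varphi)$ for some formula $\varphi$ if and only if it is Diophantine over $F$. Both translations are effective, and $\varphi$ can be taken of modal depth two with only the operators $S_a$ and $S_b$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cert}, $\Sp_F(\varphi)$ consists of the vectors $(\lambda(T_{p_i}))_i$ in $(0,1)^d$, where $T$ is a certificate and $\lambda$ is a weighting with values in $F$. The finitely many certificates can be listed. For each of them, being a weighting is a system of polynomial equations and positivity conditions. So the spectrum is effectively Diophantine.

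Conversely, let $D\subseteq(F\cap(0,1))^d$ be defined by $\exists y\,f(x,y)=0$. Every element of $F$ has the form $(y'-y'')/y'''$ with $y',y'',y'''\in F\cap(0,1)$. Make this substitution for each $y_j$ and clear denominators, obtaining a polynomial $\tilde f$. Then $D$ is the projection of the set of zeros of $\tilde f$ with all coordinates in $F\cap(0,1)$.

Let $\I=\I_{\tilde f}$. Theorem~\ref{thm:sim}(1) and Lemma~\ref{lem:arith}(1) give $\Sp_F(\Phi_\I)\subseteq D$, since all probabilities under a uniform prior are rational. Lemma~\ref{lem:arith}(2), Theorem~\ref{thm:sim}(2) and Lemma~\ref{lem:share} give the reverse inclusion.
\end{proof}

For example, the formula obtained from $2x^2-1$ has a perfect model, but forces $\mu(p_1)=1/\sqrt2$ and so has no uniformly perfect one. The two logics therefore differ at depth two.

Hilbert's tenth problem over $\Q$ asks whether a given integer polynomial has a rational zero. Its undecidability was announced in~\cite{openai}. We use the following stronger statement.

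\begin{theorem}[Bhargava and Burungale {\cite[Corollary 1.2(1)]{bb}}]\label{thm:bb}
A subset of $\Q^d$ is Diophantine over $\Q$ if and only if it is recursively enumerable.
\end{theorem}

\begin{theorem}[Uniformly perfect models]\label{thm:uniform}
Let $|A|\ge2$. Satisfiability in uniformly perfect models is many-one equivalent to Hilbert's tenth problem over $\Q$. By Theorem~\ref{thm:bb} it is therefore $\Sigma^0_1$-complete, and the formulas valid in these models are not recursively enumerable. The same holds for the formulas of modal depth at most two that use only $S_a$ and $S_b$.
\end{theorem}

\begin{proof}
For $d=0$, the spectrum of $\varphi$ is non-empty exactly when $\varphi$ is satisfiable. So the two effective translations of Theorem~\ref{thm:spectra} are the required reductions. Rational solvability is recursively enumerable, and Theorem~\ref{thm:bb}, applied to the halting set, shows that it is $\Sigma^0_1$-hard. Passing to negations, validity is $\Pi^0_1$-complete and hence not recursively enumerable.
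\end{proof}

Thus no effective proof system, whether or not it is presented as an extension of $\mathsf{SSL}$, is sound and complete for uniformly perfect models. Theorems~\ref{thm:spectra} and~\ref{thm:bb} also show that every recursively enumerable set of rationals in $(0,1)$ is a spectrum.

The first model of Example~\ref{ex:grid} could be replaced by an equivalent uniformly perfect model. There is no general test for this.

\begin{corollary}[Replacing a given model]\label{cor:model}
No algorithm decides whether a given finite model validates the same formulas as some uniformly perfect model. This remains true when the input is promised to have a real prior satisfying \PN.
\end{corollary}

\begin{proof}
Suppose there were such an algorithm, and let $f$ be an integer polynomial. By Tarski's theorem we can test whether $f$ has a real zero. If it has none, it has no rational zero.

Otherwise let $\I=\I_{\tilde f}$, as in the proof of Theorem~\ref{thm:spectra} with $d=0$, and let $R$ be the set of all assignments satisfying its formula $\theta$. By Lemma~\ref{lem:arith}(2) and Theorem~\ref{thm:sim}(2), $M_\I(R)$ is an auxiliary model that satisfies $\Phi_\I$ somewhere and has a prior satisfying \PNp. Compute any finite share model $M$ of it. By Lemma~\ref{lem:share}, $M$ fulfils the promise.

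If $f$ has a rational zero, the same structure $M_\I(R)$ has a rational such prior. One of its share models is then uniformly perfect, and it validates the same formulas as $M$. Conversely, a uniformly perfect model that validates the same formulas as $M$ satisfies $\Phi_\I$ somewhere, so $f$ has a rational zero. The algorithm would thus decide rational solvability, contrary to Theorem~\ref{thm:bb}.
\end{proof}

\subsection{The exact complexity for real priors}

\begin{theorem}[Perfect models]\label{thm:real}
Let $|A|\ge2$. Satisfiability in perfect models is NEXPTIME-complete, and every satisfiable formula has a finite perfect model. Hardness holds for formulas of modal depth two that use only $S_a$ and $S_b$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} gives the upper bound, and Lemma~\ref{lem:cert} gives finite models. By Theorem~\ref{thm:sim} and Lemma~\ref{lem:share}, it remains to show that solvability of independence systems is NEXPTIME-hard.

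We reduce from succinct $3$-colourability, which is NEXPTIME-complete~\cite{py}. The input is a circuit $C$ with $2n$ inputs, where we may assume $n\ge2$. The question is whether there is a map $\gamma:\{0,\dots,2^n-1\}\to\{1,2,3\}$ with $\gamma(i)\ne\gamma(j)$ whenever $i\ne j$ and $C(i,j)=1$.

\medskip\noindent\textbf{The system.}
Use Boolean variables to encode two $n$-bit numbers $\mathbf i,\mathbf j$, two colours $\mathbf s,\mathbf t$, and the gate values of $C(\mathbf i,\mathbf j)$. Let $\theta$ say that the encoding and the gate values are correct, and that
\begin{equation}\label{eq:col}
\mathbf i=\mathbf j\to\mathbf s=\mathbf t,\qquad
(\mathbf i\ne\mathbf j\land C(\mathbf i,\mathbf j))\to\mathbf s\ne\mathbf t.
\end{equation}
Add a disjoint copy of $\I_{3x-1}$, which supplies a variable $p$ of probability $1/3$.

For $k\in\{0,1\}$, call the fibres of $\beta_k(j)=\lfloor(j+k)/2\rfloor$ on $\{0,\dots,2^n-1\}$ the \emph{$k$-blocks}. Each block has one or two elements, and every pair $\{j,j+1\}$ is a $k$-block for some $k$. Take a variable $g_k$ with the constraints
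\[
g_k\approx p,\qquad g_k\perp(\mathbf i,\mathbf s,\beta_k(\mathbf j)).
\]
Add to $\theta$ that, if the $k$-block of $\mathbf j$ has two elements, then $g_k$ holds exactly when $\mathbf j$ is the larger one. Add variables $g_k'$ with the same conditions, interchanging $(\mathbf i,\mathbf s)$ and $(\mathbf j,\mathbf t)$. Finally, impose
\begin{equation}\label{eq:ind}
(\mathbf s=c)\perp(\mathbf j,\mathbf t)\qquad(c=1,2,3).
\end{equation}
This system can be written down in polynomial time.

\medskip\noindent\textbf{From a solution to a colouring.}
Let $P$ be a solution, and let $\pi$ be the distribution on $\{0,\dots,2^n-1\}$ with $\pi_j$ proportional to $2^{-j}$. Within any two-element block, and for any value of $(\mathbf i,\mathbf s)$, the larger value of $\mathbf j$ carries one third of the mass. Hence
\[
P(\mathbf i=i,\mathbf s=c,\mathbf j=j+1)=\tfrac12P(\mathbf i=i,\mathbf s=c,\mathbf j=j).
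\]
So $\mathbf j$ has law $\pi$ and is independent of $(\mathbf i,\mathbf s)$. Likewise, $\mathbf i$ has law $\pi$ and is independent of $(\mathbf j,\mathbf t)$.

We show by induction on $h$ that there is a colour $\gamma(h)$ such that, almost surely, $\mathbf i=h$ implies $\mathbf s=\gamma(h)$, and $\mathbf j=h$ implies $\mathbf t=\gamma(h)$. Let $D_c$ be the event $\mathbf j=h\land\mathbf t=c$. Suppose that $D_c$ and $D_{c'}$ both have positive probability, where $c\ne c'$. Conditional on either event, $\mathbf i$ has law $\pi$. Let $\kappa$ be the sum of the $\pi_i$ with $i<h$ and $\gamma(i)=c$. By the induction hypothesis and~\eqref{eq:col},
\[
P(\mathbf s=c\mid D_c)\ \ge\ \kappa+\pi_h\ >\ \kappa+\sum_{i>h}\pi_i\ \ge\ P(\mathbf s=c\mid D_{c'}).
\]
This contradicts~\eqref{eq:ind}. So exactly one $D_c$ has positive probability, and we let $\gamma(h)$ be that colour. For $c\ne\gamma(h)$, condition~\eqref{eq:col} gives
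\[
\pi_h\,P(\mathbf i=h,\mathbf s=c)=P(\mathbf i=\mathbf j=h,\ \mathbf s=c)\le P(D_c)=0.
\]
This completes the induction. Every pair $(i,j)$ has positive probability, so~\eqref{eq:col} shows that $\gamma$ is a proper colouring.

\medskip\noindent\textbf{From a colouring to a solution.}
Let $\gamma$ be a proper colouring. Since there are at least four vertices, we may assume that it uses all three colours. Draw $\mathbf i$ and $\mathbf j$ independently from $\pi$, and put $\mathbf s=\gamma(\mathbf i)$ and $\mathbf t=\gamma(\mathbf j)$. Give the gates their correct values. Define $g_k$ and $g_k'$ as prescribed on two-element blocks, and as independent bits of mean $1/3$ on one-element blocks. Add an independent solution of $\I_{3x-1}$ and independent fair bits for the remaining uses of $\approx$. All constraints are satisfied.
\end{proof}

\subsection{The stronger reading of perfect secrecy}

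\begin{remark}\label{rem:plus}
All the results remain true if \PNp{} replaces \PN{} in Definition~\ref{def:perfect}. Condition \PNp{} implies \PN, it holds in the constructions of Theorems~\ref{thm:one} and~\ref{thm:sim}, and Lemma~\ref{lem:share} preserves it. The only change is in the definition of a weighting: require~\eqref{eq:weight} for all $t\in T$ and $b\ne a$ as soon as $T_{S_a\psi}\ne\emptyset$. In Lemma~\ref{lem:cert}(1) this follows by summing \PNp{} over stars, and in Lemma~\ref{lem:cert}(2) it is \PNp{} for the model on $T$. The additional equations have the same form as the others, so Proposition~\ref{prop:upper} and Theorem~\ref{thm:spectra} are unaffected.
\end{remark}

\section{Conclusion and Future Work}\label{sec:end}

\subsection{Summary of the paper}

When designated secrets must be perfect, two secrecy operators can express arbitrary polynomial equations between probabilities. With real priors the logic remains decidable, and satisfiability is NEXPTIME-complete. When probabilities are obtained by counting facets, satisfiability is equivalent to Hilbert's tenth problem over $\Q$. By~\cite{bb}, the completeness theorem for $\mathsf{SSL}$ then has no effective analogue. The two settings separate exactly at modal depth two.

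\subsection{Future directions}

We have not given an axiomatization for real priors. The logic is decidable, but it is open whether it has a natural set of axioms and rules.

Our reductions also use two agents who both keep secrets, and they rely on exact equality of prior and posterior. We do not know the complexity when only one agent keeps secrets, or when posteriors may differ from priors by a fixed factor.

\end{document}
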